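# Robust recoverable spanning trees with construction costs in single-exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust recoverable matroid base problem with $s$ failure scenarios when the first-stage base has arbitrary rational costs. For every matroid, the problem reduces in polynomial time to a minor with $2^{O(s\log s)}$ elements. For graphic matroids, we solve it deterministically in time $2^{O(s^3\log^3 s)}$ times a polynomial in the input length. The algorithm extends to uncertain weights if each scenario uses at most two distinct weights. With three distinct weights and a single exchange, the problem is W[1]-hard with respect to $s$ on graphs, and it needs exponentially many independence queries on general matroids even for two scenarios.

**Keywords:** Robust recoverable optimization; Fixed-parameter tractability; Spanning tree; Matroid; Kernelization

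## 1. Introduction

A network often has to be built before we know which of its links will fail. Robust recoverable optimization treats this as a decision in two stages. We first pay for a spanning tree. A scenario is then revealed, and we repair the tree by exchanging a limited number of edges. The aim is a cheap tree that can be repaired in every scenario.

Ito, Kakimura, Kamiyama, Kobayashi and Okamoto [11] studied this question for matroids. In scenario $i\in[s]=\{1,\dots,s\}$ a set $F_i$ of elements fails, and the surviving elements still contain a base. They observed that a base $B$ can be repaired by $k$ exchanges exactly when $|B\cap F_i|\le k$. They proved that finding such a base is NP-hard, and that it takes $2^{O(s2^s)}$ times polynomial time. Their model has no construction cost. We restore this cost, and we also let the bound depend on the scenario.

> **Minimum-Cost Robust Recoverable Base Problem**
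>
> **Input:** A matroid $\mathbf M$ on $E$, costs $c\colon E\to\mathbb Q$, sets $F_1,\dots,F_s\subseteq E$, and integers $k_1,\dots,k_s\ge0$.
>
> **Output:** A base $B$ of minimum cost subject to $|B\cap F_i|\le k_i$ for all $i\in[s]$, or "no" if there is no such base.

We also consider the *weight change version*. Its input consists of weights $w^0,w^1,\dots,w^s$ on $E$ and an integer $k$. It asks for bases $B_0,\dots,B_s$ with $|B_0\setminus B_i|\le k$ that minimize
$$w^0(B_0)+\max_{i\in[s]}w^i(B_i).$$

Let $N$ be the input length, with numbers written in binary. We assume $s\ge2$, and we call a factor $2^{\mathrm{poly}(s)}$ *single-exponential*. Our results are as follows.

1. For graphic matroids, the Minimum-Cost Robust Recoverable Base Problem can be solved deterministically in $2^{O(s^3\log^3s)}\,\mathrm{poly}(N)$ time (Theorem 12).
2. For any matroid given by an independence oracle, the problem reduces in polynomial time to a minor with $2^{O(s\log s)}$ elements (Theorem 11).
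3. The running time in item 1 also holds for the weight change version on graphs, with arbitrary $k$ and $w^0$, if each of $w^1,\dots,w^s$ takes at most two values (Corollary 13).
4. If three values are allowed, the weight change version is hard already for $k=1$. It needs exponentially many oracle queries for $s=2$ (Theorem 3), and it is W[1]-hard with respect to $s$ on graphs (Theorem 4).

Item 1 rests on a bound on the number of local optima. Consider the exchanges of $O(s\log s)$ edges that preserve all the numbers $|B\cap F_i|$. A graph with $n$ edges has only $2^{O(s\log s\,\log^2n)}$ spanning trees that are strict local optima under these exchanges, and we can list them (Theorem 7). Item 2 then removes the dependence on $n$ from the exponent.

### Related work

The closest work is by Eisenbrand, Rohwedder and Węgrzycki [9], who study bases that satisfy a few linear equations with small coefficients. Their proximity theorem, combined with the algebraic algorithms of [2,5], solves the problem without costs on linear matroids in $2^{O(s^2\log s)}\,\mathrm{poly}(N)$ time. This algorithm is randomized in general and deterministic for graphs.

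They leave proximity with an objective function open. They also point out that the algebraic method cannot optimize arbitrary costs, even on graphs. To our knowledge, no published fixed-parameter algorithm handles binary costs on graphs with a better than doubly exponential dependence on $s$.

For uniform matroids the problem is an integer program with few rows and bounded variables; see [6] for recent progress. Oracle lower bounds for a single linear constraint are given in [7].

For the weight change version with $s=1$, Büsing [4] gave a polynomial-time algorithm for constant $k$, and Lendl, Peis and Timmermans [14] gave one for arbitrary $k$. For $s=2$ it is weakly NP-hard on graphs, even when $k=0$ [12]. Table 1 collects the parameterized results.

**Table 1.** Dependence on the number $s$ of scenarios. Results marked $*$ are proved here.

| Matroid | Scenarios | First-stage cost | Result | |
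|---|---|---|---|---|
| General | failures | none | $2^{O(s2^s)}$ | [11] |
| Linear | failures | none | $2^{O(s^2\log s)}$, randomized | [9] |
| General | failures | arbitrary | minor with $2^{O(s\log s)}$ elements | $*$ |
| Graphic | failures, or two weights | arbitrary | $2^{O(s^3\log^3s)}$ | $*$ |
| Graphic | three weights, $k=1$ | polynomially bounded | W[1]-hard | $*$ |
| General | three weights, $k=1$, $s=2$ | in $\{0,1,2\}$ | exponentially many queries | $*$ |

Several ideas in our proofs come from elsewhere. Predicting by counting shattered sets is adapted from Alon, Hanneke, Holzman and Moran [1]. We grow trees in the manner of Borůvka's algorithm. Lemma 9 follows the shrinking and averaging argument of [9] while keeping track of costs. Lemma 10(ii) is a form of the gross substitutes property [13]. The matroids in Theorem 3 are essentially those with which Seymour [18] showed that binary matroids are hard to recognize.

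## 2. Preliminaries

We use the matroid terminology of [16,17]. Let $n=|E|$, let $r$ be the rank of $\mathbf M$, and let $P(\mathbf M)$ be its base polytope. We write $\chi_X$ for the characteristic vector of $X$, and $g(X)=\sum_{e\in X}g(e)$ for a function $g$ on $E$. A graphic matroid is given by a graph, and any other matroid by an independence oracle.

The *symmetric exchange property* [3] says that, for bases $A,B$ and $e\in A\setminus B$, some $f\in B\setminus A$ makes both $A-e+f$ and $B-f+e$ bases.

An *exchange* of a base $B$ is a pair $(e,f)$ with $e\in B$ and $f\notin B$ such that $e$ lies in the unique circuit of $B+f$. An exchange $(e,f)$ *depends on* a different exchange $(e',f')$ if $e'$ lies in that circuit. The next lemma is the unique matching criterion [17, Theorem 39.13].

**Lemma 1.** *Let $S$ be a set of exchanges of a base $B$ whose dependence relation is acyclic. Then no two of them share an element, and performing any subset of them simultaneously yields a base.*

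The *type* of $e$ is the vector $\tau(e)\in\{0,1\}^s$ whose $i$th entry is $1$ exactly when $e\in F_i$. Let $E_\alpha$ be the set of elements of type $\alpha$. We only consider types that occur, so there are at most $q=2^s$ of them. The following is Edmonds' matroid intersection theorem, applied to $\mathbf M$ and a generalized partition matroid.

**Lemma 2** (Edmonds [8]; see [17, Chapter 41])**.** *For integers $l_\alpha\le u_\alpha$, every vertex of*
$$\{x\in P(\mathbf M)\mid l_\alpha\le x(E_\alpha)\le u_\alpha\text{ for all }\alpha\}\tag{1}$$
*is the characteristic vector of a base. A linear function can be minimized over these bases in polynomial time.*

We normalize the Minimum-Cost Robust Recoverable Base Problem in two steps.

First, we may assume $k_i\le r$. For each $i$, take the direct sum with $k_i$ pairs of parallel elements of cost zero. In each pair, one element belongs to $F_i$ only, and the other belongs to no $F_j$. This keeps a graphic matroid graphic, and it lets us replace the constraints by
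$$\tau(B)=b,\qquad\text{where } b=(k_1,\dots,k_s).$$

Second, scale $c$ to integers, multiply it by $2^n$ (with $n$ the new number of elements), and add $2^{j-1}$ to the cost of the $j$th element. Strict inequalities between costs of sets are preserved, and distinct sets now have distinct costs.

We call the result a *normalized instance*. If it is feasible, then $B^*$ denotes its unique optimal base.

## 3. Hardness

We first show that the weight change version is intractable once a scenario may use three different weights.

**Theorem 3.** *Let $s=2$ and $k=1$, and let all weights lie in $\{0,1,2\}$. For every odd $n\ge7$, a deterministic algorithm for the weight change version makes at least $2^{(n-3)/2}$ independence queries on some matroid with $n$ elements.*

**Proof.** Let $n=2r+1$. Let $\mathbf M$ be the matroid of the following vectors in $\mathrm{GF}(2)^r$: the unit vectors $x_1,\dots,x_r$, their sum $t$, and the vectors $y_j=t+x_j$. For a set $J\subseteq[r]$ of odd size, put
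$$Z_J=\{y_j\mid j\in J\}\cup\{x_j\mid j\notin J\}.$$
The matrix of $Z_J$ differs from the identity matrix by rank one, and its columns sum to zero. Thus $Z_J$ is a circuit. It is also a hyperplane, since it consists of exactly the elements whose coordinates in $J$ sum to zero. Declaring $Z_J$ to be a base therefore gives a matroid $\mathbf M_J$ [16, Section 1.5]. The oracles of $\mathbf M$ and $\mathbf M_J$ differ only on $Z_J$.

Let $(p_0,p_1,p_2)=(t,x_1,y_1)$. For $i\in\{0,1,2\}$, let $w^i$ be $0$ on $p_i$, $2$ on the other two elements $p_j$, and $1$ elsewhere. Every base has $w^i$-weight at least $r-1$, with equality exactly when it meets $\{p_0,p_1,p_2\}$ in $\{p_i\}$. Hence the optimum equals $2(r-1)$ if and only if some set $C$ avoiding these three elements makes $C+p_0$, $C+p_1$ and $C+p_2$ bases.

No such $C$ exists in $\mathbf M$. Indeed, the nonzero linear form vanishing on $C$ would equal $1$ on each $p_i$, although $p_0+p_1+p_2=0$. In $\mathbf M_J$, the set $C=Z_J\setminus\{x_1,y_1\}$ works. So a correct algorithm, run on $\mathbf M$, must query all $2^{r-1}$ sets $Z_J$. $\square$

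**Theorem 4.** *The weight change version on graphic matroids is* W[1]*-hard with respect to $s$, even if $k=1$, all weights are polynomially bounded, and each of $w^1,\dots,w^s$ takes three values.*

**Proof.** In the Disjoint Shortest Paths problem, we are given an undirected graph $H$ and distinct vertices $a_1,b_1,\dots,a_s,b_s$. The question is whether there are vertex-disjoint shortest $a_i$–$b_i$ paths. This is W[1]-hard with respect to $s$ [15]. Let $m$ be the number of vertices of $H$, and let $\ell=\sum_i\mathrm{dist}(a_i,b_i)$. We may assume $\ell<m$.

Add a vertex $z$ adjacent to all vertices of $H$, and write $e_i=za_i$ and $f_i=zb_i$. Let $w^0$ be $0$ on the edges $e_i$, $2m$ on the edges $f_i$, $m$ on the other edges at $z$, and $m+1$ on the edges of $H$. For $i\in[s]$, let $w^i$ be $0$ on $f_i$, $2m$ on $e_i$, and $m$ elsewhere. We claim that the paths exist if and only if the optimum is at most
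$$m(m-s)+\ell+m(m-1).$$

Given the paths, let $B_0$ consist of their edges, the edges $e_i$, and the edges from $z$ to all vertices off the paths. Together with $B_i=B_0-e_i+f_i$, it attains this value.

Conversely, suppose that the value is at most this bound. Since $\ell<m$, the tree $B_0$ contains every $e_i$, no $f_i$, and at most $\ell$ edges of $H$. For the same reason, $B_i=B_0-e_i+f_i$. Thus the path in $B_0$ from $z$ to $b_i$ starts with $e_i$ and continues as an $a_i$–$b_i$ path in $H$. These $s$ paths lie in different components of $B_0-z$. Their total length is at most $\ell$, so all of them are shortest. $\square$

## 4. Single-exponential time: warm-up

We return to failure scenarios. In this section we treat graphs and obtain a running time whose exponent still contains $\log n$. Let $G=(V,E)$ be a connected multigraph with $n\ge2$ edges. Let $d$ be the least positive integer with $2^d>(d+1)^s$, so that $d=O(s\log s)$.

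A spanning tree $T$ is *locally optimal* if $c(T)<c(T')$ for every spanning tree $T'\ne T$ with $\tau(T')=\tau(T)$ and $|T\setminus T'|\le d$. The optimum of a normalized instance is locally optimal. We show that every locally optimal tree can be reconstructed from a short description.

### 4.1. Comparing two edges

An *arc* is an ordered pair $(e,f)$ of distinct edges. Its type is $\tau(f)-\tau(e)$ and its cost is $c(f)-c(e)$. A set of arcs is *sound* if each nonempty subset with at most $d$ arcs and total type zero has positive total cost. In particular, a sound set has no two opposite arcs. By Lemma 1,
$$\text{a set of exchanges of a locally optimal tree with acyclic dependence is sound.}\tag{2}$$

A set $X$ of unordered pairs of edges is *shattered over* a set $S$ of arcs if adding any orientation of $X$ to $S$ gives a sound set. Let $\Phi(S)$ be the number of sets shattered over $S$. If $S$ is sound, then the empty set is shattered over it, so $\Phi(S)\ge1$.

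We say that $S$ *prefers $e$ to $f$* if $\Phi(S+(e,f))>\Phi(S+(f,e))$. Ties are broken by a fixed order of the edges. A *correction* of $S$ adds an arc $(e,f)$ although $S$ prefers $f$ to $e$. Put
$$K=\lfloor 2d\log_2n\rfloor.$$

**Lemma 5.** *A sequence of corrections that starts from $\emptyset$ and ends in a sound set has length at most $K$.*

**Proof.** Suppose that a set of $d$ pairs is shattered over $\emptyset$. For each of its $2^d$ orientations, sum the types of the first edges of the arcs. The sums lie in $\{0,\dots,d\}^s$, so two orientations have the same sum. Let $Z$ be the set of arcs of the first orientation that are reversed in the second. Both $Z$ and its reverse have total type zero. Their costs are opposite and cannot both be positive, a contradiction.

Subsets of shattered sets are shattered. Hence every shattered set has fewer than $d$ pairs, and $\Phi(\emptyset)\le n^{2d}$.

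Next, we claim that
$$\Phi(S+(e,f))+\Phi(S+(f,e))\le\Phi(S).$$
A set $X$ counted on the left does not contain $\{e,f\}$, and it is shattered over $S$. If $X$ is counted twice, then $X+\{e,f\}$ is shattered over $S$ as well. This proves the claim.

Each correction therefore at least halves $\Phi$, and the final value of $\Phi$ is at least one. $\square$

When $|S|\le K$, a preference can be evaluated by enumeration in $2^{O(K)}\mathrm{poly}(N)$ time.

### 4.2. Reconstructing a tree

Fix a locally optimal tree $T$. We describe a procedure that builds $T$ and has access to $T$. Afterwards we show that it uses this access in only $O(K)$ steps.

The procedure maintains four sets of arcs $S_0,S_1,S_2,S_3$, a forest $Y\subseteq T$, a set of *discarded* edges outside $T$, and a set of *marked* vertices. All of them start empty. We use the following terms.

- A *block* is the vertex set of a component of $(V,Y)$. It is *free* if it has no marked vertex.
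- For a block $Q$, $\delta(Q)$ is the set of non-discarded edges with exactly one end in $Q$.
- A block $Q$ is a *leaf* if $\delta(Q)$ contains exactly one edge of $T$. To *absorb* a leaf is to add this edge to $Y$ and discard the rest of $\delta(Q)$.
- A *proposal* is a pair $(Q,f)$ of a free block and an edge $f\in\delta(Q)$ such that each of $S_1,S_2,S_3$ prefers $f$ to every other edge of $\delta(Q)$.

Root $T$ at any vertex. Every vertex counts as its own descendant. A block $Q$ induces a subtree of $T$, and $\mathrm{top}(Q)$ denotes its vertex nearest to the root.

Let $<_1$ and $<_2$ be two preorders of $T$ that visit the children of each vertex in opposite orders. If $x$ is not a descendant of $v$, then $x$ precedes $v$ in at least one of them.

**Phase I.** Repeat the following while there is a proposal or a free leaf. If there is a proposal, let $(Q,f)$ be the first one in a fixed order that does not depend on $T$.

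(a) If there is a proposal and $f\in T$, add $f$ to $Y$.

(b) If there is a proposal and $f\notin T$, write $f=ux$ with $u\in Q$. Let $e$ be the edge by which the $u$–$x$ path of $T$ leaves $Q$. If $x$ is a descendant of $\mathrm{top}(Q)$, set $j=3$. Otherwise choose $j\in\{1,2\}$ with $x<_j\mathrm{top}(Q)$. Add $(e,f)$ to $S_j$, and mark $u$ and $x$.

(c) If there is no proposal, take a free leaf $Q$, and let $e$ be the edge of $T$ in $\delta(Q)$. Since $(Q,e)$ is not a proposal, some $S_j$ with $j\in\{1,2,3\}$ prefers some $f\in\delta(Q)$ to $e$. Add $(e,f)$ to $S_j$ and absorb $Q$.

**Phase II.** Repeat the following until $Y=T$. If the previous step of this phase created a leaf, let $Q$ be that leaf. Otherwise let $Q$ be any leaf, and call this step a *restart*. Let $e$ be the edge of $T$ in $\delta(Q)$. If $S_0$ prefers some $f\in\delta(Q)$ to $e$, add $(e,f)$ to $S_0$ for one such $f$. In either case, absorb $Q$.

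Each step enlarges $Y$ or marks a new vertex, so there are at most $2n+1$ steps. Every added arc is an exchange of $T$, and every addition is a correction.

**Lemma 6.** *The sets $S_0,S_1,S_2,S_3$ are sound throughout the procedure.*

**Proof.** By (2), it suffices to show that dependence is acyclic within each set. Call an arc an *error arc* if it was added in step (b), and a *leaf arc* otherwise.

Let $(e,f)$ be a leaf arc, added at the leaf $Q$. Then $Q$ is a component of $T-e$. So another arc $(e',f')$ depends on $(e,f)$ only if $f'$ has exactly one end in $Q$. This is impossible for a later arc, because absorbing $Q$ discards all such edges. It is also impossible for an earlier error arc, because both ends of its edge $f'$ were marked, whereas $Q$ was free. (The set $S_0$ has no error arcs.) Thus only earlier leaf arcs can depend on a leaf arc, and no cycle of dependences contains a leaf arc.

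Now let $(e,f)$ and $(e',f')$ be distinct error arcs of $S_j$, added at blocks $Q$ and $Q'$. These blocks are disjoint, since blocks only grow and the earlier one received a mark. Write $f=ux$ with $u\in Q$, and suppose that $e'$ lies on the $u$–$x$ path of $T$.

If $j\in\{1,2\}$, then $e'$ joins $\mathrm{top}(Q')$ to its parent. Hence $x$ or $u$ is a descendant of $\mathrm{top}(Q')$. In the first case,
$$\mathrm{top}(Q')\le_j x<_j\mathrm{top}(Q).$$
In the second case, $\mathrm{top}(Q')$ is an ancestor of $u$ outside $Q$, and so it is a proper ancestor of $\mathrm{top}(Q)$. In both cases $\mathrm{top}(Q')<_j\mathrm{top}(Q)$, which excludes cycles.

If $j=3$, the $u$–$x$ path stays in $Q$ until it reaches $e$, and from there it only descends. The upper end of $e$ is in $Q$, whereas the upper end of $e'$ is in $Q'$. Therefore $e'$ lies strictly below $e$, which again excludes cycles. $\square$

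**Theorem 7.** *In $2^{O(s\log s\,\log^2n)}\,\mathrm{poly}(N)$ time, one can compute a list of $2^{O(s\log s\,\log^2n)}$ spanning trees that contains every locally optimal tree.*

**Proof.** Consider the procedure for a locally optimal tree $T$. By Lemmas 5 and 6, it makes at most $K$ corrections to each $S_j$. In particular, it marks at most $6K$ vertices. When Phase I ends, no leaf is free, so there are at most $6K$ leaves.

A step of Phase II never increases the number of leaves, and it decreases this number unless the merged block is a leaf. Hence there are at most $6K$ restarts.

Call a step *routine* if it makes no correction and is not a restart. A routine step can be carried out without knowing $T$. In Phase I, it accepts the first proposal. In Phase II, it absorbs the block $Q$ created by the previous step, using the unique edge that $S_0$ prefers to all others in $\delta(Q)$.

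At most $10K$ steps are not routine. For each of them, record its position in the run, its kind, a vertex of $Q$, the edge $e$, and, if an arc is added, $f$ and $j$. These $O(K\log n)$ bits determine the whole run.

The algorithm enumerates all such records and replays each one. It abandons a replay if a step is undefined, if some $S_j$ exceeds $K$ arcs, or after $2n+1$ steps. It outputs $Y$ whenever $Y$ becomes a spanning tree. There are $2^{O(K\log n)}$ records, and each replay takes $2^{O(K)}\mathrm{poly}(N)$ time. $\square$

## 5. Single-exponential time: main result

We now reduce the number of elements to $2^{O(s\log s)}$. Until Theorem 12, $\mathbf M$ is an arbitrary matroid. We work with a normalized instance.

### 5.1. A base near the optimum

Consider the linear program
$$\min\Big\{c\cdot x\ \Big|\ x\in P(\mathbf M),\ \sum_{e\in E}x_e\tau(e)=b\Big\}.$$
If it is infeasible, we answer "no". Otherwise we compute, in polynomial time [10], an optimal vertex $x^\circ$ and optimal multipliers $\lambda\in\mathbb Q^s$ for the $s$ equations. Then $x^\circ$ minimizes the reduced cost $\bar c(e)=c(e)-\lambda\cdot\tau(e)$ over $P(\mathbf M)$.

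The smallest face of $P(\mathbf M)$ containing $x^\circ$ has dimension at most $s$. By [9, Lemma 5], this face has a vertex whose $\ell_1$-distance from $x^\circ$ is at most its dimension.

Among the bases minimizing $\bar c$, let $B^\circ$ maximize $x^\circ(B^\circ)$; the greedy algorithm finds it. Since $\|\chi_B-x^\circ\|_1=2r-2x^\circ(B)$ for every base $B$, we obtain
$$\|\tau(B^\circ)-b\|_\infty\le\|\chi_{B^\circ}-x^\circ\|_1\le s.\tag{3}$$

Suppose that $B^*$ exists, and put $I_0=B^*\setminus B^\circ$ and $J_0=B^\circ\setminus B^*$. Order $E$ by $\bar c$, breaking ties in favor of $B^\circ$. The *greedy base* of a minor is taken with respect to this order, so that the greedy base of $\mathbf M$ is $B^\circ$.

For $I\subseteq I_0$ and $J\subseteq J_0$, call $(I,J)$ *descending* if $J$ is the greedy base of
$$\mathbf M(I,J)=\big(\mathbf M|(B^*\cup J)\big)\big/(B^*\setminus I).$$
The set $I$ is also a base of this minor. So for a descending pair, $|I|=|J|$, the set $(B^*\setminus I)\cup J$ is a base, and $\bar c(J)\le\bar c(I)$.

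Deleting elements outside the greedy base, or contracting elements inside it, does not change the status of the other elements. Hence $(I_0,J_0)$ is descending. Descending pairs can be shrunk from either side.

**Lemma 8.** *Let $(I,J)$ be descending. For each $J'\subseteq J$ there is $I'\subseteq I$ such that $(I',J')$ is descending. Likewise, for each $I'\subseteq I$ there is such a $J'\subseteq J$.*

**Proof.** Given $J'$, delete $J\setminus J'$ from $\mathbf M(I,J)$. No element of $J'$ is spanned by earlier elements, so the greedy base has the form $J'\cup(I\setminus I')$. Now contract $I\setminus I'$.

Given $I'$, contract $I\setminus I'$ in $\mathbf M(I,J)$. Each element of $I'$ is still spanned by earlier elements of $J$, so the greedy base is a subset $J'$ of $J$. Now delete $J\setminus J'$. $\square$

Set
$$\rho=(s+1)!,\qquad H=s\cdot s!,\qquad R=sH+(2H+1)q^2\rho=2^{O(s\log s)}.$$

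**Lemma 9.** *If $B^*$ exists, then $|B^*\setminus B^\circ|\le R$.*

**Proof.** Call a pair $(\alpha,\beta)$ of types *wide* if some descending pair $(I,J)$ has $I\subseteq E_\alpha$, $J\subseteq E_\beta$ and $|I|=\rho$. We first show that $0$ is not a convex combination of the vectors $\beta-\alpha$ of wide pairs.

Otherwise, take a minimal family of wide pairs $(\alpha_j,\beta_j)$, $j\in[p]$, with this property. By Carathéodory's theorem and Cramer's rule, $p\le s+1$ and
$$\sum_{j}\mu_j(\beta_j-\alpha_j)=0$$
for some integers $1\le\mu_j\le s!$. By Lemma 8, the witness for the $j$th pair can be shrunk to a descending pair $(I_j,J_j)$ of size $p\mu_j\le\rho$.

Let $y$ be the average of the characteristic vectors of the $p$ bases $(B^*\setminus I_j)\cup J_j$. Every $y(E_\alpha)$ is an integer, and $\sum_ey_e\tau(e)=b$. Moreover $\bar c\cdot y\le\bar c(B^*)$, and therefore $c\cdot y\le c(B^*)$.

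By Lemma 2, $y$ is a convex combination of bases $B$ with $|B\cap E_\alpha|=y(E_\alpha)$ for all $\alpha$. All these bases are feasible. Since $B^*$ is the unique optimum, $y=\chi_{B^*}$. This is a contradiction, because $y$ is positive on $J_1$.

It follows that some $\nu\in\mathbb Q^s$ satisfies $\nu\cdot(\beta-\alpha)\ge1$ for all wide pairs. Applying Cramer's rule to a minimal face of this system, we may assume $\|\nu\|_\infty\le s!$. Put $h(e)=\nu\cdot\tau(e)$, so that $|h(e)|\le H$. We claim that, for every real $\theta$,
$$|\{e\in I_0\mid h(e)>\theta\}|\le|\{f\in J_0\mid h(f)>\theta+1\}|+q^2\rho.\tag{4}$$

Suppose that (4) fails. We apply Lemma 8 three times.

1. Shrink $(I_0,J_0)$ so that its first set is $\{e\in I_0\mid h(e)>\theta\}$. The second set then has more than $q^2\rho$ elements with $h\le\theta+1$.
2. Shrink the second set to $q\rho$ of these elements that have a common type $\beta$.
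3. Shrink the first set to $\rho$ elements that have a common type $\alpha$.

Then $(\alpha,\beta)$ is wide and $\nu\cdot(\beta-\alpha)<1$, a contradiction. This proves (4).

Integrating (4) over $\theta\in[-H-1,H]$ gives
$$h(I_0)+(H+1)|I_0|\le h(J_0)+H|J_0|+(2H+1)q^2\rho.$$
We have $|I_0|=|J_0|$, and (3) gives $h(J_0)-h(I_0)=\nu\cdot(\tau(B^\circ)-b)\le sH$. Hence $|I_0|\le R$. $\square$

### 5.2. Fixing all but a few elements

Lemma 9 bounds the number of elements in which $B^*$ and $B^\circ$ differ, but it does not locate them. We locate them by means of prices. A *price vector* $\pi$ assigns a number $\pi_\alpha$ to each type. We write $g+\pi$ for the function $e\mapsto g(e)+\pi_{\tau(e)}$.

**Lemma 10.**

(i) *Suppose that $\chi_B$ is the unique minimizer of $g\cdot x$ over the polytope (1). Then there is a price vector $\pi$ such that $B$ is the unique minimum base of $\mathbf M$ for $g+\pi$. Moreover, $\pi_\alpha\le0$ if $|B\cap E_\alpha|<u_\alpha$, and $\pi_\alpha\ge0$ if $|B\cap E_\alpha|>l_\alpha$.*

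(ii) *Let $A$ and $B$ be the unique minimum bases for $c+\pi$ and $c+\pi'$, respectively. If the type $\alpha$ maximizes $\pi-\pi'$, then $A\cap E_\alpha\subseteq B$.*

**Proof.** (i) For small $\varepsilon>0$, the point $\chi_B$ still minimizes $g+\varepsilon\chi_B$ over (1). Dualize the bounds on $x(E_\alpha)$. By linear programming duality, $B$ is a minimum base for $g+\varepsilon\chi_B+\pi$, for some $\pi$ with the stated signs. Removing the term $\varepsilon\chi_B$ makes $B$ the only minimum base.

(ii) Suppose that $e\in(A\cap E_\alpha)\setminus B$, and take $f$ from the symmetric exchange property. Then $(c+\pi)(e)<(c+\pi)(f)$ and $(c+\pi')(f)<(c+\pi')(e)$. Adding these inequalities shows that $\pi-\pi'$ is larger at $\tau(f)$ than at $\alpha$, a contradiction. $\square$

**Theorem 11.** *There is a polynomial-time algorithm that takes an instance of the Minimum-Cost Robust Recoverable Base Problem on any matroid and either correctly answers "no" or returns an independent set $C$ and a spanning set $U\supseteq C$ with $|U\setminus C|\le2^{O(s\log s)}$. If the instance is feasible, some optimal base lies between $C$ and $U$.*

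**Proof.** It suffices to treat the normalized instance, since we can intersect $C$ and $U$ with the original ground set afterwards. Put $t_\beta=|B^\circ\cap E_\beta|$. For each type $\alpha$, consider the bases $B$ with
$$t_\beta-R-1\le|B\cap E_\beta|\le t_\beta+R+1\qquad\text{for all }\beta\ne\alpha.\tag{5}$$
The base $B^\circ$ is one of them. Let $A^-_\alpha$ be the cheapest one among those minimizing $|B\cap E_\alpha|$, and let $A^+_\alpha$ be the cheapest one among those maximizing $|B\cap E_\alpha|$. Lemma 2 lets us compute both. Define
$$C=\bigcup_\alpha(A^-_\alpha\cap E_\alpha),\qquad U=\bigcup_\alpha(A^+_\alpha\cap E_\alpha).$$
All bases have the same size, so (5) gives $|U|-|C|\le2q^2(R+1)$.

We show that $C\subseteq B^*\subseteq U$ whenever $B^*$ exists. The algorithm can then answer "no" if $C$ is dependent, if $U$ is not spanning, or if $C\not\subseteq U$.

By Lemma 2, $\chi_{B^*}$ is the unique minimizer of $c\cdot x$ over (1) with $l_\beta=u_\beta=|B^*\cap E_\beta|$. So Lemma 10(i) gives a price vector $\pi^*$ for which $B^*$ is the unique minimum base for $c+\pi^*$. By Lemma 9, $B^*$ satisfies all inequalities in (5) strictly. Fix a type $\alpha$ and a sufficiently large number $\Lambda>2\|\pi^*\|_\infty$.

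The base $A^-_\alpha$ uniquely minimizes $c+\Lambda\chi_{E_\alpha}$ subject to (5). Apply Lemma 10(i) with the slack bounds $l_\alpha=-1$ and $u_\alpha=n+1$, and include $\Lambda$ in the price of $\alpha$. We obtain $\pi$ with $\pi_\alpha=\Lambda$ such that $A^-_\alpha$ is the unique minimum base for $c+\pi$.

Let $\beta$ maximize $\pi-\pi^*$. By Lemma 10(ii), $A^-_\alpha\cap E_\beta\subseteq B^*$. If $\beta\ne\alpha$, then the upper bound for $\beta$ in (5) is slack at $A^-_\alpha$, so $\pi_\beta\le0$. But then
$$\pi_\beta-\pi^*_\beta<\Lambda-\pi^*_\alpha=\pi_\alpha-\pi^*_\alpha,$$
a contradiction. Thus $\beta=\alpha$, and $A^-_\alpha\cap E_\alpha\subseteq B^*$.

In the same way, $A^+_\alpha$ is the unique minimum base for some $c+\pi$ with $\pi_\alpha=-\Lambda$. Let $\beta$ maximize $\pi^*-\pi$. Then $B^*\cap E_\beta\subseteq A^+_\alpha$. If $\beta\ne\alpha$, the lower bound for $\beta$ is slack at $A^+_\alpha$, so $\pi_\beta\ge0$. This gives $\pi^*_\beta-\pi_\beta<\pi^*_\alpha+\Lambda$, a contradiction. Thus $B^*\cap E_\alpha\subseteq A^+_\alpha$. $\square$

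The problem is therefore equivalent to the one on the minor $(\mathbf M|U)/C$, with each $k_i$ decreased by $|C\cap F_i|$. Combining this with Section 4 gives our main result.

**Theorem 12.** *For graphic matroids, the Minimum-Cost Robust Recoverable Base Problem can be solved deterministically in $2^{O(s^3\log^3s)}\,\mathrm{poly}(N)$ time.*

**Proof.** Normalize the instance, and compute $C$ and $U$ for it as in Theorem 11. Contract $C$ and delete the edges outside $U$. The remaining graph has $n'\le2^{O(s\log s)}$ edges, and the case $n'\le1$ is trivial. We make the graph connected by identifying one vertex from each component, which does not change its matroid.

If $B^*$ exists, then $B^*\setminus C$ is the unique cheapest spanning tree of this graph with total type $b-\tau(C)$. It is locally optimal, so it appears in the list of Theorem 7.

We take the cheapest listed tree of that total type, add $C$, and remove the elements introduced by the normalization. If no listed tree has that total type, we answer "no". The exponent in Theorem 7 is $O(s\log s\,\log^2n')=O(s^3\log^3s)$. $\square$

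**Corollary 13.** *Suppose that each of $w^1,\dots,w^s$ takes at most two values, while $w^0$ and $k$ are arbitrary. Then the weight change version is fixed-parameter tractable with respect to $s$ on all matroids. On graphic matroids it can be solved in $2^{O(s^3\log^3s)}\,\mathrm{poly}(N)$ time.*

**Proof.** Let $F_i$ be the set on which $w^i$ takes its larger value, and let $m_i=r-\mathrm{rk}(E\setminus F_i)$. Every base has at least $m_i$ elements in $F_i$. If a base $B$ has more, then some $f\notin F_i$ is not spanned by $B\setminus F_i$, and $f$ can be exchanged for an element of $B\cap F_i$.

Hence the best choice of $B_i$ has exactly $\max\{m_i,\,|B_0\cap F_i|-k\}$ elements in $F_i$. Its weight is an explicit nondecreasing function $g_i$ of $|B_0\cap F_i|$.

There are at most $s(r+1)$ possible values $\gamma$ of $\max_i g_i(|B_0\cap F_i|)$. For each $\gamma\ge\max_i g_i(0)$, let $k_i$ be the largest $j\le r$ with $g_i(j)\le\gamma$. Solve the Minimum-Cost Robust Recoverable Base Problem with these bounds and $c=w^0$, and keep the best solution over all $\gamma$. For graphs we use Theorem 12. For other matroids we use exhaustive search in the minor given by Theorem 11. $\square$

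## 6. Conclusion

Arbitrary construction costs can be added to the robust recoverable spanning tree problem with a single-exponential dependence on the number of scenarios. For the weight change version, Corollary 13 and Section 3 place the limit of tractability between two and three weights per scenario.

Two gaps remain. First, our exponent is cubic in $s$ up to logarithmic factors, so the algorithm of [9] is still faster when there are no costs. We have not reached $s^{O(s)}\mathrm{poly}(N)$ time, with or without costs.

Second, the single-exponential bound is proved only for graphs. Lemma 5 and Theorem 11 hold for every matroid, and the graph enters only in Section 4.2. It would be interesting to know which other matroids have equally few local optima.
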